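# A short proof of the Sinkhorn–Newton estimate for entropic optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the estimate on which Brauer, Clason, Lorenz & Wirth base the local quadratic convergence of their Sinkhorn–Newton method. The proof sorts the suitably shifted entries of the vector to be estimated and shows that no two neighbors can be far apart. It treats square and rectangular problems alike, and it yields a constant that is smaller than the one originally stated and does not depend on the transport plan.

## 1 Introduction

Entropic regularization turns discrete optimal transport into a matrix scaling problem, which since Cuturi [4] is usually solved by the Sinkhorn–Knopp iteration. Brauer, Clason, Lorenz & Wirth [2] proposed to apply Newton's method to the logarithms of the scalings instead; for sparse and truncated variants, see, e.g., Tang et al. [11] and Kemertas, Farahmand & Jepson [9]. The main theorem of [2] is an affine covariant Lipschitz estimate for the Jacobian in the maximum norm. Its proof expands the nonlinearity into a double series and separates pure from mixed terms. The mixed terms are handled by adding a rank-one matrix to the Jacobian and applying the bound of Varah [13] for diagonally dominant matrices. The argument is carried out for square cost matrices and only indicated for rectangular ones. We know of no other proof.

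### 1.1 Our contribution

We prove [2, Thm. 2.2] for all matrix sizes from one observation: if a matrix has zero row and column sums, then the net flow it carries across any cut is zero. The proof uses no series, no modified Jacobian and no external result. For an $n\times m$ problem with regularization strength $\varepsilon$, it gives the constant $\max\{n,m\}(e^{2/\varepsilon}-1)$, which is the same for all iterates.

The ingredients have precedents. The graph Laplacian structure of the Jacobian and its stability on maximum-norm balls were exploited by Cohen, Madry, Tsipras & Vladu [3] and Allen-Zhu, Li, Oliveira & Wigderson [1]. Cutting a network at a level of the potential is a standard device for electrical flows; see, e.g., Kelner & Maymounkov [8] and Florescu, Kyng, Probst Gutenberg & Sachdeva [6]. Related combinatorial bounds for the scalings themselves are given by Kalantari & Khachiyan [7] and in [1, Sec. 3]. Finally, the independence of the plan is an instance of the uniform boundedness of weighted least-squares solutions due to Dikin [5], Stewart [10] and Todd [12], which Vavasis [14] applied to networks. Our contribution is the direct argument for the Newton estimate and the constant it produces.

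Section 2 recalls the method and states the estimate, Section 3 proves it, and Section 4 concludes.

### 1.2 Notation

Throughout, $n,m\ge1$ and $N:=\max\{n,m\}$. The index $i$ runs over $1,\dots,n$, the index $j$ runs over $1,\dots,m$, and $\mathbb 1_n\in\mathbb R^n$ is the vector of ones. We collect the row and column sums of $Q\in\mathbb R^{n\times m}$ in $S(Q):=(Q\mathbb 1_m,\,Q^\top\mathbb 1_n)$. Since both have the same total, $S(Q)$ always lies in
$$
V:=\Big\{(u,v)\in\mathbb R^n\times\mathbb R^m:\ \sum_i u_i=\sum_j v_j\Big\}.
$$

## 2 The Newton estimate

We describe the iteration in Section 2.1 and state the estimate and its consequences in Section 2.2.

### 2.1 Problem setting

Fix probability vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$, a cost matrix $C\in\mathbb R^{n\times m}$, and $\varepsilon>0$. Dual variables $y=(f,g)\in\mathbb R^n\times\mathbb R^m$ determine a positive plan and a residual,
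$$
P(y)_{ij}:=e^{-(C_{ij}+f_i+g_j)/\varepsilon},\qquad F(y):=(a,b)-S(P(y))\in V.
$$
The Sinkhorn–Newton method seeks a root of $F$ by iterating
$$
y^{k+1}=y^k-J_F(y^k)^{-1}F(y^k). \tag{2.1}
$$
Differentiating $F$ shows that its Jacobian acts by
$$
J_F(y)(u,v)=\tfrac1\varepsilon\,S\big([P(y)_{ij}(u_i+v_j)]_{ij}\big). \tag{2.2}
$$
It annihilates $(\mathbb 1_n,-\mathbb 1_m)$. As in [2, Sec. 2.3], the inverse is therefore taken on the orthogonal complement of this vector, which is $V$. The next fact (cf. [2, Lem. 2.1]) serves only to show that this inverse exists.

**Lemma 2.1.** *For every $y$, the Jacobian $J_F(y)$ has range $V$ and is bijective on $V$.*

*Proof.* The range lies in $V$ by (2.2), so it suffices to show injectivity on $V$. Let $J_F(y)(u,v)=0$ with $(u,v)\in V$. Taking the inner product with $(u,v)$ gives $\sum_{ij}P(y)_{ij}(u_i+v_j)^2=0$. Hence $(u,v)$ is a multiple of $(\mathbb 1_n,-\mathbb 1_m)$, and the only such multiple in $V$ is zero. ∎

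### 2.2 Estimate and convergence

For a positive matrix $P$, let
$$
\kappa(P):=\frac{\max\{\|P\mathbb 1_m\|_\infty,\ \|P^\top\mathbb 1_n\|_\infty\}}{\min_{ij}P_{ij}}.
$$

**Theorem 2.2.** *Let $y,\eta\in\mathbb R^n\times\mathbb R^m$ and $t:=\|y-\eta\|_\infty$. Then*
$$
\big\|J_F(y)^{-1}[J_F(y)-J_F(\eta)](y-\eta)\big\|_\infty\le N\,t\,(e^{2t/\varepsilon}-1). \tag{2.3}
$$
*In particular, if $t\le1$, the left-hand side is at most $\omega\|y-\eta\|_\infty^2$ with*
$$
\omega:=N(e^{2/\varepsilon}-1)\le(e^{1/\varepsilon}-1)\big(1+2e^{1/\varepsilon}\kappa(P(y))\big). \tag{2.4}
$$

For $y=y^k$, the second assertion gives [2, Thm. 2.2]. The proof is in Section 3 and uses nothing from the rest of this section.

**Remark 2.3.** For $m=n$, no constant valid for all cost matrices can be smaller than $\omega/2$. To see this, take $y=0$ and $y-\eta=(\varphi,\varphi)$ with $\varphi_i=(-1)^{i+1}$. Let $C_{ij}=0$ if $i-j\in\{0,1\}$ and $C_{ij}=c$ otherwise, and let $h$, $(u,v)$ and $Q$ be as in Section 3.

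By (2.3), $(u,v)$ converges along some sequence $c\to\infty$. The corresponding limit of $Q$ is bidiagonal with zero row and column sums, so it vanishes. In the limit we thus have $u_i+v_i=h_{ii}$ and $u_{i+1}+v_i=h_{i+1,i}=0$. Telescoping and keeping only the odd $i$ gives
$$
u_1+v_n=\sum_i h_{ii}\ge\lceil n/2\rceil\cdot2(e^{2/\varepsilon}-1)\ge\omega .
$$

The usual Newton argument now gives an explicit neighborhood of quadratic convergence. Roots of $F$ can be shifted along $(\mathbb 1_n,-\mathbb 1_m)$, so the condition $y^0-y^*\in V$ below is a normalization.

**Corollary 2.4.** *Let $F(y^*)=0$, $y^0-y^*\in V$ and $\|y^0-y^*\|_\infty<\varepsilon/(2N)$. Then the iterates (2.1) converge to $y^*$, and*
$$
\|y^{k+1}-y^*\|_\infty\le\frac{2N}{\varepsilon}\,\|y^k-y^*\|_\infty^2 .
$$

*Proof.* Suppose that $d:=y^k-y^*\in V$ and $t:=\|d\|_\infty<\varepsilon/(2N)$. Then
$$
y^{k+1}-y^*=\int_0^1J_F(y^k)^{-1}[J_F(y^k)-J_F(y^k-\theta d)]\,d\;\mathrm d\theta\in V.
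$$
By (2.3) and $e^x-1\le2x$ on $[0,1]$, the integrand has norm at most $Nt(e^{2\theta t/\varepsilon}-1)\le4N\theta t^2/\varepsilon$. The integral therefore has norm at most $(2Nt/\varepsilon)\,t$. Since $2Nt/\varepsilon<1$, the claim follows by induction. ∎

## 3 Proof of Theorem 2.2

Write $P:=P(y)$ and $(\varphi,\gamma):=y-\eta$, and set
$$
h_{ij}:=(\varphi_i+\gamma_j)\big(e^{(\varphi_i+\gamma_j)/\varepsilon}-1\big),\qquad \delta:=t(e^{2t/\varepsilon}-1).
$$
The two factors of $h_{ij}$ have the same sign, and their moduli are at most $2t$ and $e^{2t/\varepsilon}-1$. Hence $0\le h_{ij}\le2\delta$.

Let $(u,v):=J_F(y)^{-1}[J_F(\eta)-J_F(y)](y-\eta)\in V$. We have to show that $\|(u,v)\|_\infty\le N\delta$. Since $P(\eta)_{ij}=P_{ij}e^{(\varphi_i+\gamma_j)/\varepsilon}$, formula (2.2) shows that the matrix
$$
Q_{ij}:=P_{ij}(u_i+v_j-h_{ij})
$$
has zero row and column sums. Put $w_j:=\delta-v_j$. Then $Q_{ij}=P_{ij}(u_i-w_j+\delta-h_{ij})$ with $|\delta-h_{ij}|\le\delta$, so $Q_{ij}$ has the sign of $u_i-w_j$ whenever $|u_i-w_j|>\delta$.

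Now sort the $n+m$ numbers $u_i,w_j$. We claim that *neighbors differ by at most $\delta$*. Otherwise, let $I$ and $J$ index the $u_i$ and the $w_j$ that lie above a larger gap. Adding the rows of $Q$ in $I$ and subtracting the columns in $J$ gives
$$
0=\sum_{i\in I,\ j\notin J}Q_{ij}\;-\sum_{i\notin I,\ j\in J}Q_{ij}.
$$
Every term of the first sum is positive, and every term of the second is negative. There is at least one term, because the gap separates some $u_i$ from some $w_j$. This contradiction proves the claim.

Consequently, the largest and the smallest of the numbers, and hence all of them, differ from their mean by at most
$$
\frac{0+1+\dots+(n+m-1)}{n+m}\,\delta=\frac{n+m-1}{2}\,\delta .
$$
Since $(u,v)\in V$, the mean is $\frac{m}{n+m}\delta$. So each $u_i$ is within this distance of $\frac m{n+m}\delta$, and each $v_j=\delta-w_j$ is within this distance of $\frac n{n+m}\delta$. Thus
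$$
\|(u,v)\|_\infty\le\Big(\frac{n+m-1}{2}+\frac{N}{n+m}\Big)\delta\le N\delta .
$$
The last step is an equality for $n=m$; for $n\ne m$, the two fractions are at most $N-1$ and $1$. This proves (2.3).

For $t\le1$, convexity gives $e^{2t/\varepsilon}-1\le t(e^{2/\varepsilon}-1)$, so $N\delta\le\omega t^2$. Finally, $N\le\kappa(P)$ because a row of $P$ has $m$ entries and a column has $n$. Hence
$$
\omega=(e^{1/\varepsilon}-1)(e^{1/\varepsilon}+1)N\le(e^{1/\varepsilon}-1)\,2e^{1/\varepsilon}\kappa(P),
$$
which implies (2.4). ∎

## 4 Conclusion

The Newton estimate of [2] follows from mass balance across a single cut. Since the cut argument uses only the positivity of the plan, the smallest entry of the plan drops out of the constant. For square problems, the resulting constant is within a factor of two of the best one valid for all costs. Whenever a root exists, the method converges quadratically within distance $\varepsilon/(2\max\{n,m\})$ of the normalized root, regardless of the cost and the marginals.
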